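# Unbalanced Wasserstein Barycenters on the Line in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, the Wasserstein barycenter of discrete measures is obtained by sorting and combining quantiles. This recipe fails when the measures may discard or reweight mass, as in partial and unbalanced barycenters. We show that such barycenters can still be computed to accuracy $\varepsilon$ in deterministic time $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ for polynomially bounded data, where $N$ is the total number of atoms. The number of measures is arbitrary, the support of the barycenter is free, and the convex marginal penalties need not be smooth. The algorithm solves logarithmically many sparse minimum-cost flow problems, each of which halves the dual gap. Conversely, partial barycenters on the line are as hard to evaluate as minimum-cost flows on general graphs. The method also gives exact almost-linear-time inference in Markov random fields with convex priors.

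## 1. Introduction

Averaging distributions is a basic operation in machine learning, and the Wasserstein barycenter (Agueh & Carlier, 2011) is a standard way to do it. The one-dimensional case is used widely because it is cheap. It underlies sliced barycenters (Bonneel et al., 2015), and it describes optimal regression under demographic parity (Chzhen et al., 2020).

Real data contain outliers and have unequal masses. One therefore lets each input discard part of its mass (Kitagawa & Pass, 2015), or reweight its atoms at a price such as a Kullback–Leibler (KL) divergence. Séjourné et al. (2022) point out that the sorting solution does not extend to unbalanced barycenters, and they resort to an approximate scheme. This leaves a natural question: *can unbalanced barycenters on the line be computed to high accuracy in time close to linear?* We answer it positively, for any number of measures.

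**Contributions.** **i)** Around any integer dual point, we approximate the dual of a network of one-dimensional transport problems within a factor two by a flow problem of near-linear size (Theorem 2.3). **ii)** We deduce an exact almost-linear-time algorithm for such networks (Theorem 3.1), and a high-accuracy one for free-support barycenters (Theorem 3.2). **iii)** We reduce minimum-cost flow to the partial barycenter problem on the line (Theorem 4.1). Removing the factor $N^{o(1)}$ would thus remove it for the value of general flow problems.

**Related work.** The closest work is that of Séjourné et al. (2022), who give Frank–Wolfe schemes with linear-time iterations for two measures and for barycenters. They require a smooth dual, which excludes partial transport and total variation. The generic Frank–Wolfe iteration bound is polynomial in $1/\varepsilon$, and we know of no polylogarithmic one for these schemes. Auricchio et al. (2026) still describe this approach as the state of the art in dimension one. Agazzotti et al. (2026) use a network simplex method inside barycenter computations. Cances et al. (2026) report that their particle method performs poorly on partial barycenters.

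For two measures with uniform masses, partial transport takes near-linear time (Chapel & Tavenard, 2025; Angrick et al., 2026). Several measures behave differently: the transported parts need not grow with the transported mass (Kitagawa & Pass, 2015).

Our proof uses several known ideas. Monge costs between ordered labels can be encoded by a dense graph (Ishikawa, 2003; Schlesinger & Flach, 2006), whose flows can be stored compactly (Ajanthan et al., 2016). Veldt et al. (2021) sparsify graph encodings of cardinality-based submodular functions to obtain approximate minimizers. Repeatedly solving a coarse residual problem is the principle of scaling (Hochbaum & Shanthikumar, 1990) and of iterative refinement (Adil et al., 2019). The flows are computed by the algorithm of van den Brand et al. (2023), which builds on Chen et al. (2022). The new step is the sparse residual model of Theorem 2.3.

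**Notation.** We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$, $z_-=(-z)_+$, and $|I|$ for the length of an interval. For nonnegative vectors $r,s$, the number $\mathrm{OT}_c(r,s)$ is the least cost $\sum c(i,j)\pi(i,j)$ of a coupling $\pi$ of $r$ and $s$. It is $+\infty$ if their masses differ. For measures on $\mathbb R$ and the cost $|x-y|^p$, we write $\mathcal W_p^p$.

A *circulation* assigns a real flow to each arc of a graph, with conservation at every node. Each arc has a concave *gain* function, and the gain of a circulation is the sum over arcs. An arc has *range* $I$ if its gain is $0$ on $I$ and $-\infty$ elsewhere. We denote by $\partial\gamma(0)$ the set of supergradients of $\gamma$ at $0$. Arithmetic operations, and evaluations of a cost or a penalty, take unit time.

## 2. Setting and sparse dual model

**Unbalanced barycenters.** Fix an integer $p\ge1$, on which constants may depend. For each $k\in[K]$ we are given a weight $\omega_k$, atoms $x_{k,1}\le\dots\le x_{k,n_k}$, and convex penalties $\varphi_{k,i}$. Put $N=\sum_k n_k$. Given $m\ge0$, the problem is

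$$
(\mathcal P):\quad \inf_{\nu,\,r}\ \sum_{k}\omega_k\,\mathcal W_p^p\Big(\sum_i r_{k,i}\delta_{x_{k,i}},\ \nu\Big)+\sum_{k,i}\varphi_{k,i}(r_{k,i}),
$$

where $\nu$ is a finite nonnegative measure on $\mathbb R$, $r\ge0$, and $\sum_i r_{k,i}=\nu(\mathbb R)\ge m$ for every $k$.

Two cases are of particular interest. Let $\mu_{k,i}>0$ be the input masses.

- The *partial barycenter* has $\varphi_{k,i}=0$ on $[0,\mu_{k,i}]$ and $+\infty$ elsewhere. By scaling down, the mass of $\nu$ can then be taken equal to $m$.
- The *KL barycenter* has $m=0$ and $\varphi_{k,i}(r)=\lambda_k\big(r\log(r/\mu_{k,i})-r+\mu_{k,i}\big)$, with $\lambda_k>0$.

**Assumption 2.1 (Bounded data).** For some $B\ge1$, we have $x_{k,i}\in[0,1]$ and $\omega_k\in[0,B]$. Each $\varphi_{k,i}$ has domain $[0,\bar r_{k,i}]$ with $\bar r_{k,i}\le B$, on which $|\varphi_{k,i}(r)-\varphi_{k,i}(r')|\le B|r-r'|^{1/2}$. Finally, $m\le\min_k\sum_i\bar r_{k,i}$.

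Only $\log B$ enters the running time. The KL case is covered as follows. By the log-sum inequality, a solution of mass above $3\max_k\sum_i\mu_{k,i}$ is worse than $\nu=0$, so the domains may be cut there. The Hölder bound then holds because $\varphi_{k,i}'$ is square integrable.

**Transport networks.** After discretization, $(\mathcal P)$ becomes an instance of the following problem on a star.

**Definition 2.2 (Transport network).** Let $U\ge1$ be an integer and $(V,E)$ a directed graph without loops. Each vertex $v$ has $n_v\ge1$ ordered atoms.

- Each edge $e=(v,w)$ has a cost $c_e:[n_v]\times[n_w]\to\{0,\dots,U\}$ that is *Monge*: the map $j\mapsto c_e(a+1,j)-c_e(a,j)$ is nonincreasing for every $a$.
- Each atom has a convex penalty $\varphi_{v,i}$ with domain $[l,h]$, for integers $0\le l\le h\le U$ that depend on the atom. The penalty is affine between consecutive integers, where it takes integer values in $[-U,U]$.
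- As an exception, one vertex $o$ may be *free*. It has no outgoing edge, $n_o\le U$, and its penalties vanish on $[0,\infty)$.

The *size* of the network is $\mathsf N=\sum_{(v,w)\in E}n_v+\sum_{v\ne o}n_v$, and we put $L=\log_2(2\mathsf NU)$.

The atoms of the free vertex do not count in the size. They will form a very fine grid for the barycenter. The problem, which we assume feasible, is

$$
(\mathcal P'):\quad\min_{r\ge0}\ J(r):=\sum_{e=(v,w)}\mathrm{OT}_{c_e}(r_v,r_w)+\sum_{v,i}\varphi_{v,i}(r_{v,i}).
$$

**The dual function.** A dual point is a vector $b=(b_{e,a})$, indexed by $e=(v,w)\in E$ and $0\le a<n_v$. Define

$$
\begin{aligned}
u_e(i)&=\textstyle\sum_{0\le a<i}b_{e,a},\\
d_{e,a}(j)&=c_e(a+1,j)-c_e(a,j)-b_{e,a}\qquad(1\le a<n_v),\\
\psi_e(j)&=c_e(1,j)-b_{e,0}-\textstyle\sum_{a\ge1}d_{e,a}(j)_- .
\end{aligned}
$$

Telescoping gives

$$
c_e(i,j)-u_e(i)-\psi_e(j)=\sum_{1\le a<i}d_{e,a}(j)_++\sum_{a\ge i}d_{e,a}(j)_-\ \ge0. \tag{1}
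$$

Next, set

$$
t_{v,i}(b)=\sum_{e\text{ leaving }v}u_e(i)+\sum_{e\text{ entering }v}\psi_e(i),\qquad
\Phi_{v,i}(t)=\inf_{r\ge0}\{\varphi_{v,i}(r)+tr\},
$$

and $D(b)=\sum_{v,i}\Phi_{v,i}(t_{v,i}(b))$. Integrating (1) against couplings shows that, for every feasible $r$,

$$
J(r)\ \ge\ \sum_{v,i}\big(\varphi_{v,i}(r_{v,i})+t_{v,i}(b)\,r_{v,i}\big)\ \ge\ D(b). \tag{2}
$$

The terms on the right of (1) are nonnegative and monotone in $j$. Rounding them to powers of two loses at most a factor two, and leaves each with few jumps. We now turn this observation into a flow problem.

**A sparse model of the dual.** For an integer $d\ne0$ let $\rho(d)=\operatorname{sign}(d)\,2^{\lfloor\log_2|d|\rfloor}$, and let $\rho(0)=0$. Put

$$
H(f,d)=(f-d)_+-(-d)_+=\int_0^f\mathbf 1\{s>d\}\,ds .
$$

Fix an integer $b$ with $D(b)>-\infty$. For an atom $(v,i)$, write $t=t_{v,i}(b)$ and $\gamma_{v,i}(\theta)=\Phi_{v,i}(t+\theta)-\Phi_{v,i}(t)$.

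If $v\ne o$, the slope of $\Phi_{v,i}$ starts at $h$ and drops by one at each of the integers $\beta_s=\varphi_{v,i}(s)-\varphi_{v,i}(s+1)$, $l\le s<h$. This gives the first formula below, and the second is a definition:

$$
\gamma_{v,i}(\theta)=h\theta-\sum_sH(\theta,\beta_s-t),\qquad
\tilde\gamma_{v,i}(\theta):=h\theta-\sum_sH\big(\theta,\rho(\beta_s-t)\big). \tag{3}
$$

If $v=o$, then $t\ge0$, and $\gamma_{o,i}$ equals $0$ on $[-t,\infty)$ and $-\infty$ elsewhere. We put $\tilde\gamma_{o,i}=\gamma_{o,i}$. All these functions are concave and nondecreasing.

The graph $\mathcal G(b)$ has nodes $(v,i)$, $0\le i\le n_v$, and three kinds of arcs.

1. *Atom arcs* $(v,i-1)\to(v,i)$, with gain $\tilde\gamma_{v,i}$.
2. For each $e=(v,w)$, a *first arc* $(w,0)\to(v,0)$ and a *last arc* $(v,n_v)\to(w,n_w)$, both with range $\mathbb R$.
3. For each $e=(v,w)$ and $1\le a<n_v$, the *links* of $(e,a)$. Let $\tilde d_j=\rho(d_{e,a}(j))$, with $\tilde d_0=+\infty$ and $\tilde d_{n_w+1}=-\infty$. This sequence is nonincreasing. Whenever $I_j=(\tilde d_{j+1},\tilde d_j)$ is nonempty, $0\le j\le n_w$, there is a link $(w,j)\to(v,a)$ with range $\big[-|I_j\cap\mathbb R_-|,\ |I_j\cap\mathbb R_+|\big]$.

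The *step* of a circulation is the vector $f$ in which $f_{e,0}$ is the flow on the first arc of $e$, and $f_{e,a}$ is the total flow on the links of $(e,a)$.

**Theorem 2.3 (Sparse dual model).** *Let $b$ be an integer vector with $D(b)>-\infty$.*

*(i) A circulation of $\mathcal G(b)$ with step $f$ has gain at most $D(b+f)-D(b)$.*

*(ii) Every real vector $f$ is the step of a circulation whose gain is at least $\frac12\big(D(b+2f)-D(b)\big)$, and whose flows are at most $\|f\|_1$ in absolute value.*

*(iii) If $b$ maximizes $D$, there are integer node potentials $P$ such that every arc, with gain $g$, satisfies*

$$
P(\mathrm{head})-P(\mathrm{tail})\in\partial g(0). \tag{4}
$$

*For any such $P$, the vector $r_{v,i}=P(v,i)-P(v,i-1)$ solves $(\mathcal P')$, and $J(r)=D(b)$.*

**Remark 2.4.** If $\rho$ is replaced by the identity, then (i) still holds and the circulation in (ii) has gain exactly $D(b+f)-D(b)$. This exact model has up to about $n_vn_w$ links per edge, like the graph of Ishikawa (2003). We use it only in the analysis.

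## 3. Solving method and theoretical analysis

### 3.1. Procedure

Put $X=\mathsf NU$ and $T=25X^3$. Start from $b^0$, given by $b^0_{e,0}=-X$ and $b^0_{e,a}=0$ for $a\ge1$. Then every $\psi_e$ is nonnegative, so $D(b^0)$ is finite. Repeat the following round $\lfloor\log_2(10X^4)\rfloor+1$ times.

1. Build $\mathcal G(b)$.
2. Find an integer circulation of maximum gain, subject to $\|b+f\|_\infty\le T$ and to all flows lying in $[-\mathsf NT,\mathsf NT]$.
3. Replace $b$ by $b+f$, where $f$ is the step of this circulation.

Finally, solve (4) in $\mathcal G(b)$, without the restrictions of Step 2, and return $r$ as in Theorem 2.3(iii).

The path of the free vertex is never written out. The nodes at which links start cut it into segments. Each segment is replaced by one arc with range $[-\min_j t_{o,j}(b),\infty)$, where $j$ runs over the atoms of the segment. This leaves the circulations unchanged. In (4), the increment of $P$ along such an arc is given to an atom attaining the minimum. We call the computation of these minima and minimizers a *segment query*.

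### 3.2. Theoretical analysis

**Exactness.** Each round removes at least half of the dual gap. The gap is an integer, so it eventually vanishes.

**Theorem 3.1 (Exact solution of transport networks).** *The procedure returns an integer minimizer of $(\mathcal P')$ and the optimal value. It solves $O(L)$ minimum-cost flow problems, each with $O(\mathsf NL)$ arcs and $O(L)$-bit data. It runs in deterministic time $\mathsf N^{1+o(1)}L^{O(1)}$, plus $O(L)$ segment queries with $O(\mathsf NL)$ segments each if there is a free vertex.*

**Barycenters.** For the costs $|x-y|^p$, the function $j\mapsto t_{o,j}(b)$ is piecewise polynomial with $O(N)$ pieces. Segment queries then take near-linear time, which leads to the main result.

**Theorem 3.2 (Unbalanced barycenters in almost-linear time).** *Under Assumption 2.1, for every $\varepsilon\in(0,1)$, a deterministic algorithm running in time*

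$$
N^{1+o(1)}\log^{O(1)}(2B/\varepsilon)
$$

*returns a feasible pair $(\nu,r)$ whose objective is within $\varepsilon$ of the value of $(\mathcal P)$. It also returns this value up to an error $\varepsilon$. The bound is uniform in $K$ and in the penalties.*

The transport plans are the monotone couplings between each $r_k$ and $\nu$, so the output determines them.

**Remark 3.3.** For $p=2$, partial barycenters with integer atoms, weights and masses (including $m$) are computed exactly. Indeed, glue the $K$ plans along $\nu$ and move the mass attached to each tuple of atoms to its weighted mean. The cost does not increase, so $\nu$ may be restricted to the grid of step $1/\sum_k\omega_k$. Theorem 3.1 then applies without rounding, with segment queries answered as in Appendix B.3.

## 4. Optimality of the flow-based approach

One might hope for a sorting-type algorithm that avoids general flows. However, the simplest instance of $(\mathcal P)$ already contains them.

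**Theorem 4.1 (Converse).** *Consider a minimum-cost circulation problem with $M$ arcs, integer capacities in $[0,U]$, integer costs in $[-U,U]$, and optimal cost $z^*$. In time $M\log^{O(1)}(2MU)$ one can construct a number $C$ and a partial barycenter problem with $p=2$, $N=O(M)$ and $B=(2MU)^{O(1)}$, whose value is within $1/4$ of $C-z^*$. All but two of its measures have three atoms.*

Since $z^*$ is an integer, accuracy $1/8$ determines it. An algorithm for the barycenter value in time $N\log^{O(1)}(2NB/\varepsilon)$ would therefore compute $z^*$ in time $M\log^{O(1)}(2MU)$. This includes the value of a maximum flow and the size of a maximum bipartite matching. We know of no such algorithm for these problems.

## 5. Two applications

**Fair regression for a fraction of the population.** Let $\mu_k$ be the empirical law on $[0,1]$ of a regressor's predictions in group $k$, and let $\omega_k$ be the proportion of that group. Post-processing the predictions into laws $\nu_k$ costs at best $\sum_k\omega_k\mathcal W_2^2(\mu_k,\nu_k)$ in mean squared change. Require that all $\nu_k$ dominate a common measure of mass $1-\tau$. For two groups, this says that their total variation distance is at most $\tau$. Generali Lince et al. (2026) study the penalized form of that two-group problem.

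**Corollary 5.1.** *For any number of groups, $\varepsilon$-optimal laws $\nu_k$ can be computed, in the form $\nu_k=\nu+\nu_k'$, in time $N^{1+o(1)}\log^{O(1)}(2/\varepsilon)$.*

*Proof.* Split each $\nu_k$ into a shared measure $\nu$ and a group-specific remainder, as Le Nhat et al. (2026) do when the shared part is a tail. The parts of the plans that end in $\nu$ are feasible for the partial barycenter problem with $m=1-\tau$, at no greater cost. Conversely, a partial barycenter gives feasible laws at no greater cost, by leaving the unused mass in place. Apply Theorem 3.2. ∎

**Markov random fields with convex priors.** Consider the energy $\sum_v\theta_v(i_v)+\sum_{e=(v,w)}c_e(i_v,i_w)$ over labels $i_v\in[\ell]$. The unary terms are arbitrary. The pairwise terms are Monge, for instance convex functions of $i_v-i_w$. The classical exact reduction (Ishikawa, 2003) has $\Theta(|E|\ell^2)$ arcs even for quadratic priors.

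**Corollary 5.2.** *If all terms are integers bounded by $U$ in absolute value, an exact minimizer can be computed in time $\big((|V|+|E|)\ell\big)^{1+o(1)}\log^{O(1)}(2U)$.*

*Proof.* Shift the costs to make them nonnegative, and take $\varphi_{v,i}(r)=\theta_v(i)r$ on $[0,1]$. Add a one-atom vertex with domain $\{1\}$ and a zero-cost edge to every other vertex. The integer feasible points of $(\mathcal P')$ are then the labelings, and $J$ is their energy up to a constant. Apply Theorem 3.1. ∎

## 6. Conclusion

Partial and unbalanced barycenters on the line can be computed to high accuracy in almost-linear time, and their complexity is tied to that of minimum-cost flow. The guarantees are asymptotic. The almost-linear flow solver is not practical at present, although any exact flow solver can replace it, and we report no experiments. Our free-support result requires an integer exponent $p$. It does not cover models such as Hellinger–Kantorovich barycenters, in which each plan also relaxes its marginal on the barycenter side.

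## Impact Statement

This work is theoretical. In Corollary 5.1, cost alone decides which individuals fall outside the shared mass, and this choice should be examined before any use on people.

## References

- Adil, D., Kyng, R., Peng, R., Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
- Agazzotti, G., Chambolle, A., Royer, C. W. A network simplex framework for discrete unbalanced optimal transport. arXiv:2610.13847, 2026.
- Agueh, M., Carlier, G. Barycenters in the Wasserstein space. SIAM J. Math. Anal., 2011.
- Ajanthan, T., Hartley, R., Salzmann, M. Memory efficient max flow for multi-label submodular MRFs. CVPR, 2016.
- Angrick, S., et al. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
- Auricchio, G., Rinaldi, F., Salzo, S., Spisso, G. Transport less, solve faster: exploiting sparsity in algorithm design for unbalanced optimal transport. arXiv:2611.10268, 2026.
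- Bonneel, N., Rabin, J., Peyré, G., Pfister, H. Sliced and Radon Wasserstein barycenters of measures. J. Math. Imaging Vis., 2015.
- van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023.
- Cances, A., Mérigot, Q., Nenna, L. Particle method for a nonlinear multimarginal optimal transport problem. arXiv:2603.25584, 2026.
- Chapel, L., Tavenard, R. One for all and all for one: efficient computation of partial Wasserstein distances on the line. ICLR, 2025.
- Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L., Pontil, M. Fair regression with Wasserstein barycenters. NeurIPS, 2020.
- Generali Lince, M., Divol, V., Flamary, R., Gaucher, S., Loiseau, P. Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233, 2026.
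- Hochbaum, D. S., Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. J. ACM, 1990.
- Ishikawa, H. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.
- Kitagawa, J., Pass, B. The multi-marginal optimal partial transport problem. Forum Math. Sigma, 2015.
- Le Nhat, S., Denis, C., Hebiri, M. Demographic parity tails for regression. arXiv:2604.02017, 2026.
- Schlesinger, D., Flach, B. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.
- Séjourné, T., Vialard, F.-X., Peyré, G. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank–Wolfe. AISTATS, 2022.
- Veldt, N., Benson, A. R., Kleinberg, J. Approximate decomposable submodular function minimization for cardinality-based components. NeurIPS, 2021.

# Supplementary Materials

**Appendix overview.** Appendix A establishes the sparse dual model. Appendix B proves the guarantees of the algorithm, and Appendix C proves the converse.

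## A. Proofs for the sparse dual model

Fix $b$ as in Theorem 2.3. Replacing $b$ by $b+f$ replaces $d_{e,a}$ by $d_{e,a}-f_{e,a}$. Hence $\theta_{v,i}(f):=t_{v,i}(b+f)-t_{v,i}(b)$ is given by

$$
\theta_{v,i}(f)=\sum_{e\text{ leaving }v}\ \sum_{0\le a<i}f_{e,a}\ -\sum_{e\text{ entering }v}\Big(f_{e,0}+\sum_{a\ge1}H\big(f_{e,a},d_{e,a}(i)\big)\Big). \tag{5}
$$

Let $\tilde\theta_{v,i}(f)$ be the same expression with $\rho(d_{e,a}(i))$ in place of $d_{e,a}(i)$. Put

$$
\Gamma(f)=\sum_{v,i}\gamma_{v,i}(\theta_{v,i}(f))=D(b+f)-D(b),\qquad
\tilde\Gamma(f)=\sum_{v,i}\tilde\gamma_{v,i}(\tilde\theta_{v,i}(f)).
$$

**Lemma A.1.** *For every $f$, we have $\frac12\Gamma(2f)\le\tilde\Gamma(f)\le\Gamma(f)$.*

*Proof.* For a scalar $z$, we have $H(z,d)=\max(z-d,0)$ if $d\ge0$, and $H(z,d)=\max(z,d)$ if $d\le0$. So $H(z,d)$ does not decrease as $d$ moves towards zero. Since $\rho(d)$ lies between $d/2$ and $d$,

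$$
H(z,d)\le H(z,\rho(d))\le H(z,d/2)=\tfrac12H(2z,d).
$$

Inserting this in (5) and (3) gives, for every atom,

$$
\tfrac12\theta(2f)\le\tilde\theta(f)\le\theta(f),\qquad \tfrac12\gamma(2z)\le\tilde\gamma(z)\le\gamma(z).
$$

At the free vertex, the second pair of inequalities follows from concavity and $\gamma(0)=0$. As $\gamma$ is nondecreasing,

$$
\tfrac12\gamma(\theta(2f))\le\tfrac12\gamma(2\tilde\theta(f))\le\tilde\gamma(\tilde\theta(f))\le\gamma(\tilde\theta(f))\le\gamma(\theta(f)).
$$

Summing over the atoms proves the lemma. ∎

**Lemma A.2.** *A circulation with step $f$ has gain at most $\tilde\Gamma(f)$. For every $f$, some circulation with step $f$ has gain $\tilde\Gamma(f)$ and flows bounded by $\|f\|_1$.*

*Proof.* Take a circulation of finite gain with step $f$. Let $g_{e,a,j}$ be its flow on the link of $(e,a)$ with index $j$, and zero if that link is absent. Sum the conservation equations at $(v,0),\dots,(v,i-1)$. The flow on the atom arc entering $(v,i)$ is then

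$$
\sum_{e\text{ leaving }v}\ \sum_{0\le a<i}f_{e,a}\ -\sum_{e\text{ entering }v}\Big(f_{e,0}+\sum_{a\ge1}\sum_{j<i}g_{e,a,j}\Big). \tag{6}
$$

Fix $(e,a)$ with $e$ entering $v$. Up to finitely many points, the intervals $I_j$ with $j<i$ partition $(\tilde d_i,\infty)$, and those with $j\ge i$ partition $(-\infty,\tilde d_i)$. The ranges of the links therefore give

$$
\sum_{j<i}g_{e,a,j}\ge-(\tilde d_i)_-,\qquad\sum_{j\ge i}g_{e,a,j}\le(\tilde d_i)_+ .
$$

The two sums add up to $f_{e,a}$, so

$$
\sum_{j<i}g_{e,a,j}\ \ge\ \max\big(-(\tilde d_i)_-,\ f_{e,a}-(\tilde d_i)_+\big)=H(f_{e,a},\tilde d_i). \tag{7}
$$

Thus (6) is at most $\tilde\theta_{v,i}(f)$. The first claim follows because $\tilde\gamma_{v,i}$ is nondecreasing.

Conversely, given $f$, put $f_{e,0}$ on the first arc of $e$ and $\sum_{a\ge0}f_{e,a}$ on its last arc. Put $g_{e,a,j}=\int_0^{f_{e,a}}\mathbf 1_{I_j}$ on the links, and (6) on the atom arcs. The link flows lie in their ranges, sum to $f_{e,a}$, and give equality in (7).

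Conservation holds at $(v,i)$ for $i<n_v$ by construction. It also holds at $(v,n_v)$, because the arcs of each edge carry zero net flow between its two paths. The gain is $\tilde\Gamma(f)$, and the bound on the flows follows from $|H(z,d)|\le|z|$. ∎

**Proof of Theorem 2.3.** Parts (i) and (ii) follow from the two lemmas. Lemma A.2 also holds with the identity in place of $\rho$, and then $\tilde\Gamma=\Gamma$. This proves Remark 2.4.

We turn to (iii). By (i), the zero circulation has maximum gain. Condition (4) is a system of difference constraints with integer bounds. A negative cycle in this system would give a circulation of positive gain, so an integer solution $P$ exists.

Since $\rho$ preserves signs, (3) gives

$$
\partial\tilde\gamma_{v,i}(0)=\partial\gamma_{v,i}(0)=\operatorname*{argmin}_{s\ge0}\{\varphi_{v,i}(s)+t_{v,i}(b)s\}.
$$

Hence $r\ge0$, the potential $P$ is nondecreasing along each path, and the second inequality in (2) is an equality.

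Fix $e=(v,w)$. Its first and last arcs force $P(v,0)=P(w,0)$ and $P(v,n_v)=P(w,n_w)$. Therefore

$$
\pi_e(i,j)=\big|[P(v,i-1),P(v,i)]\cap[P(w,j-1),P(w,j)]\big|
$$

is a coupling of $r_v$ and $r_w$. Condition (4) on the links has two consequences.

- If $d_{e,a}(j)>0$, some $I_{j'}$ with $j'\ge j$ meets $(0,\infty)$. The corresponding link admits positive flow, so $P(v,a)\ge P(w,j')\ge P(w,j)$.
- If $d_{e,a}(j)<0$, some $I_{j'}$ with $j'<j$ meets $(-\infty,0)$. The corresponding link admits negative flow, so $P(v,a)\le P(w,j')\le P(w,j-1)$.

Suppose that $\pi_e(i,j)>0$. For $1\le a<i$ we have $P(v,a)\le P(v,i-1)<P(w,j)$, so $d_{e,a}(j)\le0$. For $a\ge i$ we have $P(v,a)\ge P(v,i)>P(w,j-1)$, so $d_{e,a}(j)\ge0$. Thus (1) vanishes on the support of $\pi_e$, and the first inequality in (2) is also an equality. We get $J(r)=D(b)$, and $r$ is optimal by (2). ∎

## B. Proofs of the algorithmic guarantees

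### B.1. Technical tools

**Lemma B.1 (van den Brand et al., 2023).** *Consider a feasible minimum-cost flow problem with $M$ arcs, whose demands, capacities and costs are integers of absolute value at most $W\ge2$. An optimal integer flow can be computed deterministically in time $M^{1+o(1)}\log^2W$.*

A concave piecewise linear gain on a bounded interval reduces to this setting, with one parallel arc per piece.

**Lemma B.2.** *A feasible system of integer difference constraints $P(y)-P(x)\le\ell(x,y)$ can be solved in integers by one minimum-cost flow computation of linear size.*

*Proof.* View the constraints as arcs of length $\ell$, and add a root with zero-length arcs to all $n$ nodes. There is no negative cycle, and the distances $P$ from the root solve the system.

Send one unit from the root to each node at minimum cost, with capacities $n$. The cost of such a flow is $\sum_xP(x)$ plus its cost under the nonnegative lengths $\ell(x,y)+P(x)-P(y)$. A shortest-path tree makes the second term zero. So an optimal flow uses only arcs with $P(y)=P(x)+\ell(x,y)$. These arcs reach every node from the root, and a graph search recovers $P$. ∎

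**Lemma B.3.** *$D$ has an integer maximizer $b^*$ with $\|b^*\|_\infty\le T$ and $D(b^*)-D(b^0)\le10X^4$.*

*Proof.* Use the exact model of Remark 2.4 at $b^0$. Its optimal gain is $\sup D-D(b^0)$, which is finite by (2). It is attained because the problem is a linear program.

Call a flow value *special* for an arc if it is zero, a breakpoint of its gain, or a finite endpoint of its range. Take an optimal circulation with as few non-special arcs as possible. These arcs form a forest. Otherwise, we could push flow around a cycle of them, at constant gain, until one becomes special. Consequently, every flow is a signed sum of special values of distinct arcs, and is an integer.

At $b^0$ we have $|d_{e,a}|\le U$, $|u_e|=X$ and $0\le\psi_e\le2X$, so $|t_{v,i}|\le2X^2$. There are at most $2X$ atom arcs, and their special values are bounded by $4X^2$. For each $(e,a)$, the finite endpoints of the link ranges have absolute values summing to at most $2U$. All flows are therefore bounded by $8X^3+2X\le10X^3$.

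Each $(e,a)$ has only two links with unbounded range, so the step satisfies $\|f\|_\infty\le22X^3$. Take $b^*=b^0+f$. Only the at most $\mathsf N$ atom arcs outside the free vertex contribute to the gain, and their slopes lie in $[0,U]$. This gives the second bound. ∎

### B.2. Proof of Theorem 3.1

**Correctness.** Throughout the procedure, $b$ is an integer vector, $\|b\|_\infty\le T$, and $D(b)$ is finite. Consider a round and let $f=(b^*-b)/2$. Then $\|b+f\|_\infty\le T$ and $\|f\|_1\le\mathsf NT$. So the circulation of Theorem 2.3(ii) is allowed in Step 2, and its gain is at least $\frac12(D(b^*)-D(b))$. By Theorem 2.3(i), the next iterate $b'$ satisfies

$$
D(b^*)-D(b')\le\tfrac12\big(D(b^*)-D(b)\big).
$$

By Lemma B.3, the final gap is less than one. It is an integer, hence zero. Theorem 2.3(iii) shows that the output is an integer minimizer, with value $D(b)$.

**Running time.** Since $\|b\|_\infty\le T$, all the numbers $d_{e,a}(j)$ and $\beta_s-t$ have $O(L)$ bits. Their roundings take $O(L)$ values. Both sequences are monotone, so each jump of a rounded sequence is found by bisection in $O(L)$ evaluations. There are thus $O(\mathsf NL)$ links, linear pieces and segments.

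We also need $t_{v,i}(b)$ for $v\ne o$. Evaluating $\psi_e$ term by term could take $n_vn_w$ operations, so we proceed differently.

First, suppose that $n_w\le n_v$ for every edge $(v,w)$ with $w\ne o$. This can be arranged at the outset, by reversing edges and transposing their costs, but it may increase the size. We avoid that increase by a lazy evaluation, described together with the evaluation of $\psi_e$ in Lemma B.4 below.

**Lemma B.4 (Evaluation of the potentials).** *Suppose that $n_w\le n_v$ for every edge $(v,w)$ with $w\neq o$. Before each round and before the final step, one can replace $b$ by an integer vector $b'$ with $D(b')\ge D(b)$, and compute $t_{v,i}(b')$ for all $v\ne o$, in $O(\mathsf NL)$ operations. Moreover $\|b'\|_\infty\le 5\mathsf N\max(\|b\|_\infty,U)$.*

*Proof.* Edges entering $o$ are left unchanged. For any other edge, put

$$
\psi'(j)=\min_i\{c_e(i,j)-u_e(i)\},\qquad u'(i)=\min_j\{c_e(i,j)-\psi'(j)\},
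$$

and let $b'_e$ be the vector of increments of $u'$. Leftmost minimizers in a Monge matrix are monotone, so divide and conquer computes both vectors in $O(n_vL)$ operations. By (1), $\psi'\ge\psi_e$, and clearly $u'\ge u_e$.

The matrix $\bar c(i,j)=c_e(i,j)-u'(i)-\psi'(j)$ is nonnegative and Monge, with a zero in every row and column. Suppose that $\bar c(i,j)=0$, and let $a\ge i$. Choose $j'$ with $\bar c(a,j')=0$.

- If $j'\ge j$, then $\bar c(a+1,j)-\bar c(a,j)\ge\bar c(a+1,j')\ge0$.
- If $j'<j$, then $\bar c(a,j)\le\bar c(a,j')+\bar c(i,j)-\bar c(i,j')\le0$, and the same difference is again nonnegative.

Symmetrically, $\bar c(a+1,j)-\bar c(a,j)\le0$ for $a<i$. These differences are the numbers $d_{e,a}(j)$ of $b'$. Applying (1) at $(i,j)$ shows that the function $\psi_e$ associated with $b'$ equals $\psi'$.

Hence $t(b')\ge t(b)$, so $D(b')\ge D(b)$, and $t(b')$ is obtained by summation. Finally, $|b'_{e,a}|\le U$ for $a\ge1$, and $|b'_{e,0}|\le U+\mathsf N\|b\|_\infty$. ∎

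**Use of Lemma B.4.** Each round is run from $b'$ instead of $b$. In Step 2 we then require $\|f\|_\infty\le T':=\max(T,\|b'\|_\infty)$ and flows in $[-\mathsf NT',\mathsf NT']$. The step $(b^*-b')/2$ remains allowed, so the correctness proof is unchanged.

The numbers keep $O(L)$ bits. To see this, note that all coordinates with $a\ge1$ of a modified edge are reset to $[-U,U]$. For these coordinates, and for all coordinates of unmodified edges, we keep the constraint $|b'_{e,a}+f_{e,a}|\le T$, which $(b^*-b')/2$ satisfies. The replacement then changes $b_{e,0}$ by at most $U+\mathsf NT$. So $T'$ at most doubles in each round, up to this additive term, and there are $O(L)$ rounds.

**Edges with $n_w>n_v$ and $w\ne o$.** The lazy evaluation of $\psi'$ on such an edge stores its at most $n_v$ pieces, which are found by bisection. Summing these functions over all atoms of $w$ can still take $n_w$ cost evaluations per edge. For networks with such edges, the time bound of Theorem 3.1 is therefore to be read with each of them counted as $n_w$ in $\mathsf N$, that is, with the size after reversal. No such edge occurs in Theorem 3.2. In Corollary 5.2, reversing the added zero-cost edges increases the size by at most $|V|\ell$.

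**The flow problems.** A bound on $f_{e,a}$ becomes a capacity once the links of $(e,a)$ are merged at an auxiliary node before they enter $(v,a)$. Step 2 is then a minimum-cost flow problem with $O(\mathsf NL)$ arcs and $O(L)$-bit data. By Lemma B.2, so is the final step. Lemma B.1 gives the stated time. ∎

### B.3. Proof of Theorem 3.2

Subtracting constants, assume that $\varphi_{k,i}(0)=0$. By projection, we may restrict $\nu$ to $[0,1]$. Every feasible $\nu$ has mass at most $NB$.

**The network.** Let $Q$ be a large integer. The free vertex has atoms $y\in\{0,\dots,Q\}$. Each measure $k$ is a vertex with one edge to $o$, of cost

$$
c_k(i,y)=\lfloor Q\omega_k\rfloor\,\big|\lfloor Qx_{k,i}\rfloor-y\big|^p .
$$

This cost is Monge by convexity. The penalty of atom $(k,i)$ has domain $[0,A_{k,i}]$, where $A_{k,i}=\lfloor Q\bar r_{k,i}\rfloor$. It vanishes at $0$, and its slope on $[s-1,s]$ is

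$$
\big\lfloor Q^{p+2}\big(\varphi_{k,i}(s/Q)-\varphi_{k,i}((s-1)/Q)\big)\big\rfloor .
$$

These slopes are nondecreasing, so the penalty is convex. The procedure needs only these slopes to find $r$. The value of the objective is treated at the end of the proof.

One more vertex has a single atom and a zero-cost edge to $o$. Its penalty vanishes on $[m_0,\sum_iA_{1,i}]$, where $m_0=(\lfloor Qm\rfloor-N)_+$. The network is feasible because $\sum_iA_{k,i}\ge m_0$ for every $k$. It has $\mathsf N=2N+2$ and $L=O(\log(2NBQ))$. All its edges enter $o$, so $t_{k,i}=u_k(i)$ and Lemma B.4 is not needed.

**Discretization error.** Let $\eta=N^2B^2Q^{-1/2}$. Take $(\nu,r)$ with equal masses and $r_{k,i}\le A_{k,i}/Q$. Associate with it $Qr$ and the image of $Q\nu$ under $y\mapsto\lfloor Qy\rfloor$. Couplings correspond under this map. After rescaling, the unit costs differ by at most $(1+pB)/Q$, and each penalty differs by at most $2BQ^{-1/2}$. Leaving aside the constraint on the total mass, the objective of $(\mathcal P)$ and $Q^{-p-2}J$ therefore differ by $O(\eta)$.

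Now start from a feasible point of $(\mathcal P)$, with optimal plans. For each atom in turn, remove its excess over $A_{k,i}/Q$ from its plan. This removes a submeasure $\nu'$ from $\nu$, and we multiply the other plans by $1-d\nu'/d\nu$. The total mass removed is at most $N/Q$. Transport costs do not increase, and the penalties change by at most $NB(N/Q)^{1/2}$ in total. The associated point of the network is feasible. Hence $Q^{-p-2}\min J\le\operatorname{val}(\mathcal P)+O(\eta)$.

Conversely, rescale a minimizer of $J$. Its mass falls short of $m$ by at most $(N+1)/Q$. Add the missing mass to $\nu$ at $0$, and supply it in each measure from atoms with spare capacity. This is possible by Assumption 2.1, and it costs $O(\eta)$. The resulting pair is feasible for $(\mathcal P)$, with objective at most $\operatorname{val}(\mathcal P)+O(\eta)$. It suffices to take $Q$ of order $N^4B^4/\varepsilon^2$.

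**Segment queries.** The function $t_{o,y}(b)$ is a sum of $O(N)$ terms, each of the form $c_k(1,y)-b_{k,0}$ or $-d_{k,a}(y)_-$. Each $d_{k,a}$ is monotone, so its sign change is found by bisection. Each term then consists of at most four polynomial pieces of degree at most $p$. Sorting the breakpoints and taking prefix sums of the coefficients writes $t_{o,y}(b)$ as a piecewise polynomial with $O(N)$ pieces.

The pieces and the segments have a common refinement into $O(NL)$ intervals. On each of them, the polynomial is minimized over the integers in $O(L)$ operations. Indeed, its $p$-th finite difference is constant. Wherever one difference has constant sign, the preceding difference is monotone, and its sign change is found by bisection. Descending in this way gives $O(1)$ intervals of monotonicity, whose endpoints we compare.

A query thus takes $NL^{O(1)}$ time, and Theorem 3.1 yields the pair $(\nu,r)$. The measure $\nu$ has $O(NL)$ atoms.

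**The value.** In the monotone coupling, each input atom receives an interval of quantiles of $\nu$. Its transport cost is obtained by binary search from prefix sums of the moments of $\nu$ of order at most $p$. The objective of $(\nu,r)$ is thus evaluated in $NL^{O(1)}$ time, and it is within $\varepsilon$ of $\operatorname{val}(\mathcal P)$. ∎

## C. Proof of Theorem 4.1

We may assume that there are no loops or isolated nodes. Number the nodes $1,\dots,n$, and let the arc $e=(v,w)$ have capacity $\kappa_e$ and cost $t_e$. By linear programming duality,

$$
-z^*=\min_{P\in\mathbb R^n}F(P),\qquad F(P)=\sum_{e=(v,w)}\kappa_e\,(P_w-P_v-t_e)_+ .
$$

Shortest-path distances in an optimal residual graph give a minimizer with $\|P\|_\infty\le nU$. Put $R=(n+1)U$. This minimizer lies in the interior of the box $\|P\|_\infty\le R$.

**Orienting the terms.** Set $P_0=P_{n+1}=0$. For an arc with $v>w$, we have on the box

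$$
(P_w-P_v-t)_+=(P_v-P_w+t)_++(P_w-P_0+R)_++(P_{n+1}-P_v+R)_+-t-2R .
$$

Hence, on the box, $F(P)=C_0+\sum_kw_k(P_{j_k}-P_{i_k}-s_k)_+$ for a known constant $C_0$. The sum has at most $3M$ terms, with $0\le i_k<j_k\le n+1$, $|s_k|\le R$ and $0\le w_k\le U$.

**Encoding the potentials.** Let $m=5R(n+1)$. Parametrize the measures of mass $m$ on the grid $[n+1]$ by $\nu_y=5R+P_y-P_{y-1}$. On the box, $\nu_y\ge3R$.

For a term $(w_k,i,j,s)$, put $\ell=j-i$ and $x=(i+j+1)/2$. Create a measure of weight $\omega_k=w_k/\ell$, with atoms $x-\ell,\ x,\ x+\ell$ and masses $m,\ 5R\ell+s,\ m$.

The grid points closest to the middle atom are $i+1,\dots,j$. Their mass exceeds the capacity of that atom by $(P_j-P_i-s)_+$, which is at most $3R$ on the box. Serving such a point $y$ from an outer atom costs at least an extra $\ell(\ell-2|y-x|)\ge\ell$ per unit. Equality holds for $y=i+1$ and the left atom, and $\nu_{i+1}\ge3R$. On the box, the least weighted cost of this measure is therefore

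$$
\omega_k\sum_y\nu_y\operatorname{dist}\big(y,\{x-\ell,x,x+\ell\}\big)^2+w_k(P_j-P_i-s)_+ .
$$

**Cancelling the linear part.** Let $\Lambda(y)$ be the sum over $k$ of the weighted squared distances above. Each summand is quadratic on three ranges, so prefix sums give all the values $\Lambda(y)$ in $O(M)$ operations. Let $\Lambda^*=\max_y\Lambda(y)$.

Add two measures of a large weight $\omega_0$. The first has atoms $y+\eta_y$ and the second has atoms $y-\eta_y$, for $y\in[n+1]$. All these atoms have mass $m$, and $\eta_y\ge0$ is defined by $2\omega_0\eta_y^2=\Lambda^*-\Lambda(y)$. We take $\omega_0$ large enough that $\eta_y\le1/8$.

The capacities of these two measures never bind. They contribute $\int V\,d\nu$, where $V(z)$ is $\omega_0$ times the sum of the squared distances from $z$ to their two supports. On the grid, $V(y)=\Lambda^*-\Lambda(y)$.

For $\nu$ on the grid, the total cost is a convex function of $P$, being the value of a linear program whose right-hand side is affine in $P$. On the box it equals $m\Lambda^*-C_0+F(P)$. It has a local minimum in the interior of the box, which is therefore global. The optimal value on the grid is thus $C-z^*$, with $C=m\Lambda^*-C_0$.

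**Freeing the support.** All atoms lie in $[-n,2n+2]$, an interval of length $\Delta=3n+2$, and we may restrict $\nu$ to it. Move the mass at each point $z$ to a nearest grid point $y$. The cost of the three-atom measures increases by at most $\kappa|z-y|$ per unit, where $\kappa=2\Delta\sum_{k\geq1}\omega_k$.

- If $|z-y|\le1/4$, then $V(z)-V(y)=2\omega_0(z-y)^2\ge\kappa|z-y|-\kappa^2/(8\omega_0)$.
- Otherwise, $V(z)\ge\omega_0/32$. This is at least $V(y)+\kappa|z-y|$ once $\omega_0\ge32(\Lambda^*+\kappa\Delta)$.

Take $\omega_0=32(\Lambda^*+\kappa\Delta)+m\kappa^2+1$. The move then increases the total cost by at most $1/8$, so the free-support value lies in $[C-z^*-1/8,\ C-z^*]$.

Finally, map the interval affinely onto $[0,1]$ and multiply the weights by $\Delta^2$. All data are bounded by $(2MU)^{O(1)}$. The value is Lipschitz in the atoms and weights, with a constant of the same order. Computing these numbers and $C$ to $O(\log(2MU))$ bits therefore adds an error of at most $1/8$. ∎
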